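# Robust Inference in Autoregressions with Lag Order Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain the null distribution of the Chow statistic for a least squares autoregression whose lag order is any fixed fraction, below one, of the shorter subsample. The statistic is asymptotically normal. Its centering is the same for every process in a class of infinite-order autoregressions that allows ARCH innovations. Its variance depends on the process through one number, the long-run variance of the squared innovations. This dependence is of first order whenever the break date is off centre, so no table of critical values can be exact. We give a corrected test with exact asymptotic size, and a parallel result for exclusion restrictions.

## 1. Introduction

This paper gives a null distribution theory for Chow tests and exclusion tests in autoregressions whose lag order $p$ is proportional to the sample size $n$. It starts from Gupta and Seo (2023), who argue that nonlinear serial dependence affects a Wald test of many restrictions through a high-order long-run variance (HLV). They leave two matters open. Their conditions for autoregressions include $p^3/n\to0$, and they set aside the proportional case. Also, they assume that the HLV exists, and document its effect by simulation. We treat the proportional case up to the point at which a subsample has as many regressors as observations. We prove that a long-run variance of fourth order enters the limit there.

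For the Chow statistic $W_n$ our main result is
$$
\frac{W_n-\mu_n}{\sqrt{2p\,(v_n+w_n\mathcal K)}}\ \overset d\to\ \mathcal N(0,1),\qquad \mathcal K=\sum_{j=-\infty}^{\infty}\frac{\mathrm{cov}(\varepsilon_0^2,\varepsilon_j^2)}{(E\varepsilon_0^2)^2},
$$
where $\varepsilon_t$ is the innovation. The numbers $\mu_n,v_n,w_n$ depend only on $n$, $p$ and the break date. We show that $v_n$ is bounded away from zero, and that so is $w_n$ when the break is off centre. Thus the autoregressive coefficients, skewness and leverage effects drop out, while kurtosis and volatility clustering remain.

Limit theory for long autoregressions, from Berk (1974) to Gonçalves and Kilian (2007) and Gupta and Seo (2023), rests on consistency of the sample autocovariance matrix. This fails when $p\asymp n$. Indeed, Onatski and Kargin (2024) show that its smallest eigenvalue then tends to zero, even for Gaussian white noise. Tests of proportionally many restrictions are available for strictly exogenous regressors; see Calhoun (2011), Anatolyev (2012) and Anatolyev and Sølvsten (2023). Calhoun's kurtosis correction is the cross-sectional counterpart of our term $w_n\mathcal K$. Mikusheva and Sølvsten (2023) allow proportionally many regressors with feedback lasting finitely many periods, and study one linear contrast. For random Toeplitz matrices there are central limit theorems for traces, as in Chatterjee (2009). We know of no earlier limit theorem for the residual sum of squares of a least squares autoregression with $p\asymp n$.

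A residual sum of squares is the reciprocal of one corner entry of an inverse Gram matrix. Its fluctuations are governed by the transfer function of the fitted filter, and our central step is to bound that function by $n^{o(1)}$. Eigenvalue bounds cannot be expected to do this. The analogous deterministic statement is Steklov's conjecture on orthogonal polynomials, which is false (Aptekarev, Denisov and Tulyakov, 2016).

We instead regard the periodogram as a random medium and the fitted filter as a corrector in the sense of stochastic homogenization. The combination of hole filling (Widman, 1971) with concentration is borrowed from that subject; see Gloria and Otto (2011) and Clozeau, Gloria and Qi (2024). We also use the circulant embedding of Sen and Virág (2013), displacement rank (Kailath, Kung and Morf, 1979), and a cumulant expansion of the kind in Erdős, Krüger and Schröder (2019). The versions that we need are proved here.

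Section 2 sets out the model. Section 3 gives the null distribution and Section 4 the robust test. Exclusion restrictions are treated in Section 5. Appendix A proves the theorems from a proposition on residual sums of squares, Appendix B checks the assumptions in an example, and the Supplement proves the proposition.

## 2. Chow Test in Long Autoregressions

Under the null hypothesis of stability, the observations $y_{1-p},\dots,y_n$ come from the stationary solution of
$$
y_t=b_0+\sum_{j\ge1}b_jy_{t-j}+\varepsilon_t .
$$
The letters $C$ and $c$ denote positive constants that do not depend on $n$.

**Assumption 1.** $|b_j|\le Ce^{-cj}$, and $b(z)=1-\sum_{j\ge1}b_jz^j$ has no zero in $|z|\le1$.

**Assumption 2.** $\varepsilon_t=f(U_t,U_{t-1},\dots)$ for an iid sequence $U_t$. The $\varepsilon_t$ are uncorrelated, with mean zero, positive variance and finite moments of all orders. For all $\ell$,
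$$
E\{\varepsilon_0-E(\varepsilon_0\mid U_0,\dots,U_{-\ell})\}^2\le Ce^{-c\ell}.
$$

The innovations need not be martingale differences or have a density. Fix $\gamma\in(0,1)$ and put $n_1=[n\gamma]$ and $n_2=n-n_1$.

**Assumption 3.** For some $\delta>0$, $\ \delta n\le p\le\min(n_1,n_2)-\delta n$.

Let $I_0=[1,n]$, $I_1=[1,n_1]$ and $I_2=[n_1+1,n]$. Let $\mathsf R_i$ be the residual sum of squares from regressing $y_t$ on $(1,y_{t-1},\dots,y_{t-p})$ over $t\in I_i$. The Chow statistic is
$$
W_n=n\,\frac{\mathsf R_0-\mathsf R_1-\mathsf R_2}{\mathsf R_1+\mathsf R_2}.
$$
This is the Wald statistic of Gupta and Seo (2023) with their homoskedastic variance formula. We do not assume conditional homoskedasticity.

## 3. Asymptotic Distribution of $W_n$

### 3.1. Asymptotic null distribution

The constants in the limit are defined by a reference experiment in which $y_t$ is iid $\mathcal N(0,1)$. A subscript $0$ on a moment refers to this experiment. Let $S_i$ be the residual sum of squares over $I_i$ without intercept, and let $\bar S_i=E_0S_i$. Put
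$$
\lambda_n=\frac{\bar S_0}{\bar S_1+\bar S_2},\qquad T_n=S_0-\lambda_n(S_1+S_2),\qquad g_t=\tfrac12\mathrm{cov}_0(T_n,y_t^2),
$$
and define
$$
\mu_n=n(\lambda_n-1),\qquad
v_n=\frac{n^2\big(\mathrm{var}_0T_n-2\sum_tg_t^2\big)}{2p(\bar S_1+\bar S_2)^2},\qquad
w_n=\frac{n^2\sum_tg_t^2}{2p(\bar S_1+\bar S_2)^2}. \tag{3.1}
$$
These involve no unknown parameter, and can be computed to any accuracy by simulation.

**Theorem 3.1.** *Let Assumptions 1–3 hold, and let $\mathcal V_n=v_n+w_n\mathcal K$. Then $c\le v_n\le C$ and $0\le w_n\le C$ for large $n$, and*
$$
\frac{W_n-\mu_n}{\sqrt{2p\,\mathcal V_n}}\overset d\to\mathcal N(0,1).
$$

### 3.2. Presence of the high-order long-run variance

**Theorem 3.2.** *If Assumption 3 holds and $\gamma\ne1/2$, then $\liminf w_n>0$.*

Independent Gaussian innovations have $\mathcal K=2$. The next result applies to any critical values calibrated to that case, including exact finite sample ones.

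**Corollary 3.1.** *Let Assumption 3 hold with $\gamma\neq1/2$. Let $k_n$ be nonrandom, with $P(W_n>k_n)\to\alpha\in(0,1/2)$ under Gaussian white noise. Under Assumptions 1 and 2, $\liminf P(W_n>k_n)>\alpha$ whenever $\mathcal K>2$, and this lower limit tends to $1/2$ as $\mathcal K\to\infty$.*

The ARCH process with normal shocks used in the experiments of Gupta and Seo (2023) has $\mathcal K>2$; see Appendix B.

## 4. $\mathcal V$ Robust Testing

### 4.1. Discussion

The number $g_t$ measures how the mean of $T_n$ responds to the variance of the $t$th observation. Rescaling the whole sample has no effect on that mean, so $\sum_tg_t=0$. However, the shorter subsample is overfitted more than the longer one. The mean therefore responds to the way volatility is distributed over the sample. Fluctuations of realized volatility over stretches of length proportional to $n$ are governed by $\mathcal K$.

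Our $\mathcal V_n$ plays the role of the HLV of Gupta and Seo (2023), but it is a different quantity arising in a different range of $p$. We do not study power, the Eicker–White version of the statistic, or whether $w_n$ stays away from zero at $\gamma=1/2$.

### 4.2. HLV-robust test statistic

Let $\ell=\lceil\log^2n\rceil$. Take the residuals of an AR($\ell$) fit with intercept, and rescale them to have mean square one. Let $\hat{\mathcal K}$ be the positive part of the sum of the sample autocovariances of their squares at lags $-\ell,\dots,\ell$.

**Theorem 4.1.** *Under Assumptions 1–3,*
$$
\mathcal T_n=\frac{W_n-\mu_n}{\sqrt{2p\,(v_n+w_n\hat{\mathcal K})}}\overset d\to\mathcal N(0,1).
$$

The test that compares $\mathcal T_n$ with an upper normal quantile thus has exact asymptotic size for every $\gamma$.

## 5. Wald Test for Exclusion Restrictions of Proportional Rank

Let $\mathsf R(q)$ be the full sample residual sum of squares with an intercept and $q$ lags. The statistic for excluding lags $p_0+1,\dots,p$ is $W_n^e=n\{\mathsf R(p_0)-\mathsf R(p)\}/\mathsf R(p)$. Define $\mu_n^e,v_n^e,w_n^e$ by (3.1), with the AR($p_0$) sum of squares in place of $S_0$, the AR($p$) sum of squares in place of $S_1+S_2$, and $p-p_0$ in place of $p$.

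**Theorem 5.1.** *Let Assumptions 1 and 2 hold, and let $\delta n\le p\le(1-\delta)n$. Suppose either that $\delta n\le p_0\le p-\delta n$, or that $p_0$ is fixed and $b_j=0$ for $j>p_0$. Then*
$$
\frac{W^e_n-\mu^e_n}{\sqrt{2(p-p_0)(v^e_n+w^e_n\hat{\mathcal K})}}\overset d\to\mathcal N(0,1).
$$

## Appendix A. Proofs of Theorems

By invariance we take $Ey_t=0$ and $E\varepsilon_t^2=1$. For an interval $I\subset[1,n]$ and $\delta n\le q\le|I|-\delta n$, let
$$
S_{I,q}(y)=\min_{a:\,a_0=1}\ \sum_{t\in I}\Big(\sum_{j=0}^qa_jy_{t-j}\Big)^2,\qquad \bar S(|I|,q)=E_0S_{I,q}.
$$
Let $\mathsf R_{I,q}$ be the same minimum with an intercept.

**Proposition A.1.** *Let $T=\sum_{i=0}^2c_iS_{I_i,q_i}$ for any such pairs $(I_i,q_i)$, with $|c_i|\le1/\delta$. Let $g_t=\frac12\mathrm{cov}_0(T,y_t^2)$. The following hold for large $n$, with $C$ and $c$ depending only on $\delta$.*

*(a) $\mathrm{var}_0T\le Cn$.*

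*(b) Suppose that $|c_0|\ge\delta$, and that each other nonzero term of $T$ is free of either the first $\delta n$ or the last $\delta n$ of the observations entering $S_{I_0,q_0}$. Then $\mathrm{var}_0T-2\sum g_t^2\ge cn$.*

*(c) Under Assumption 2, for each real $u$,*
$$
Ee^{iu\{T(\varepsilon)-E_0T\}/\sqrt n}=\exp\Big[-\frac{u^2}{2n}\Big\{\mathrm{var}_0T+(\mathcal K-2)\sum_tg_t^2\Big\}\Big]+o(1).
$$

*(d) Under Assumptions 1 and 2, $\mathsf R_{I,q}(y)=S_{I,q}(\varepsilon)+o_p(\sqrt n)$.*

*(e) If $q'\ge q+\delta n$, then $\bar S(N,q)-\bar S(N,q')\ge cn$. For each fixed integer $\nu$, $\ \bar S(\nu N,q)=\nu\bar S(N,[q/\nu])+o(n)$.*

*(f) If $T=S_{I,q}$ and $\bar t$ is the midpoint of $I$, then $\sum_ttg_t=\bar t\,\bar S(|I|,q)+o(n^2)$.*

*Parts (a)–(c) remain true when $\sum_{t=1}^ny_t^2$ is added to $T$.*

**Proof of Theorem 3.1.** Part (e), with $\delta$ halved, gives $cn\le\bar S_1+\bar S_2\le\bar S_0\le n$. Hence $1\le\lambda_n\le C$. Since $S_1$ is free of the last $n_2$ observations and $S_2$ of the first $n_1$, parts (a) and (b) give the bounds on $v_n$ and $w_n$. By (a), (c) and (d), $(\mathsf R_1+\mathsf R_2)/(\bar S_1+\bar S_2)\to1$ in probability, and
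$$
W_n-\mu_n=n\,\frac{T_n(\varepsilon)+o_p(\sqrt n)}{\mathsf R_1+\mathsf R_2}.
$$
As $E_0T_n=0$, part (c) completes the proof. ∎

**Proof of Theorem 3.2.** By (f),
$$
\sum_ttg_t=\frac n2\bar S_0-\lambda_n\Big\{\frac{n_1}2\bar S_1+\Big(n_1+\frac{n_2}2\Big)\bar S_2\Big\}+o(n^2)
=\frac{\lambda_nn_1n_2}2\Big(\frac{\bar S_1}{n_1}-\frac{\bar S_2}{n_2}\Big)+o(n^2).
$$
By the Cauchy–Schwarz inequality, it suffices to bound the last bracket away from zero. Suppose $\gamma<1/2$; otherwise exchange the two lengths.

Fix a large integer $\nu_1$, and set $\nu_2=[\nu_1(1-\gamma)/\gamma]-1$ and $N=\lceil n_1/\nu_1\rceil$. Then $\nu_1N\ge n_1$, and $\nu_2N\le n_2$ for large $n$. Since $\bar S$ increases in its first argument, the second part of (e) gives
$$
\frac{\bar S_2}{n_2}-\frac{\bar S_1}{n_1}\ge\frac{\bar S(N,[p/\nu_2])-\bar S(N,[p/\nu_1])}N-\frac2{\nu_1}-o(1).
$$
The ratios $p/(\nu_2N)<p/(\nu_1N)$ stay away from $0$, from $1$ and from each other, by margins that do not depend on $\nu_1$. The first part of (e), at sample size $N$, bounds the first term below by a positive constant independent of $\nu_1$. Take $\nu_1$ large. ∎

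**Proof of Corollary 3.1.** Theorem 3.1 gives $(k_n-\mu_n)/\sqrt{2p(v_n+2w_n)}\to z_{1-\alpha}>0$. For $\mathcal K\ge2$, Theorems 3.1 and 3.2 give $\mathcal V_n/(v_n+2w_n)\ge1+c(\mathcal K-2)$. Apply Theorem 3.1 again. ∎

**Proof of Theorem 4.1.** We show that $\hat{\mathcal K}\to\mathcal K$ in probability. Consider products of at most four of the variables $\varepsilon_{t-j},y_{t-j}$ with $0\le j\le\ell$. Each is within $o(n^{-1})$ in $L^2$ of a $C\ell$-dependent sequence. By Chebyshev's inequality, their sample means are all within $O_p(n^{-1/3})$ of their expectations.

The spectral density of $y$ is bounded away from zero, and $\varepsilon_t$ is uncorrelated with past $y$. So the AR($\ell$) coefficients have total absolute error $O_p(n^{-1/4})$. Since $\max_t(|y_t|+|\varepsilon_t|)=O_p(n^{1/100})$, the residuals are uniformly within $O_p(n^{-1/5})$ of $\varepsilon_t$. Hence $\hat{\mathcal K}=\sum_{|j|\le\ell}\mathrm{cov}(\varepsilon_0^2,\varepsilon_j^2)+o_p(1)$. ∎

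**Proof of Theorem 5.1.** Repeat the proofs of Theorems 3.1 and 4.1, taking the AR($p$) sum of squares as term $0$ in (b). The AR($p_0$) sum is free of the first $p-p_0$ observations. For fixed $p_0$, the moment estimates just given yield $\mathsf R(p_0)=\sum_{t=1}^n\varepsilon_t^2+o_p(\sqrt n)$. In the reference experiment the corresponding error is $o(\sqrt n)$ in $L^2$, by Gaussian tail bounds for the finitely many sample moments. The last sentence of Proposition A.1 then applies. ∎

## Appendix B. Verification of the Conditions for an Example

Gupta and Seo (2023) simulate an invertible MA(1), which satisfies Assumption 1. Its innovations are $\varepsilon_t=\sigma_tU_t$, where $\sigma_t^2=1-\alpha+\alpha\min(\varepsilon_{t-1}^2,\bar c^{\,2})$, $0<\alpha<1$, and $U_t$ is a standardized normal mixture. The recursion for $\sigma_t^2$ contracts in $L^1$ by the factor $\alpha$, and $\sigma_t^2$ is bounded above and away from zero. This gives Assumption 2.

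For normal $U_t$ we have $E\varepsilon_t^4=3E\sigma_t^4>3(E\varepsilon_t^2)^2$. Each $\varepsilon_t^2$ is a nondecreasing function of the independent variables $U_j^2$, so $\mathrm{cov}(\varepsilon_0^2,\varepsilon_j^2)\ge0$ by Harris's inequality. Hence $\mathcal K>2$.

## Supplement: Proof of Proposition A.1

### S.A. Local lower bounds for random Toeplitz matrices

We place the data on the cycle $\mathbb Z_Q$, where $Q\asymp n$. Unless stated otherwise, $Q$ is the power of two in $[4n,8n)$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(Q^{-D})$ for every $D$. We write $U\prec V$, $V\succ U$ or $U=O_\prec(V)$ if $|U|\le Q^\eta V$ w.o.p. for every $\eta>0$. These bounds are uniform in deterministic indices, so they hold simultaneously for polynomially many. They pass to moments for variables bounded by a polynomial in $Q$ and $\|y\|$. For such a function of a Gaussian vector, with polynomially bounded gradient, and for deterministic $V$, the $L^r$ Poincaré inequalities give
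$$
\|\nabla f\|\prec V\quad\Longrightarrow\quad f-Ef\prec V. \tag{S.1}
$$

Write $\hat b(\omega)=\sum_jb_je^{-ij\omega}$, $\hat b_k=\hat b(2\pi k/Q)$ and $\langle k\rangle=1+\mathrm{dist}(k,Q\mathbb Z)$. Integrals over $\omega$ are averages over the circle. Let $\mathcal Yb=Q^{-1/2}y*b$, which multiplies $\hat b_k$ by $d_k=Q^{-1/2}\hat y_k$.

*Real noise* means iid standard normal $y_t$. *Complex noise* means iid circular complex normal $y_t$ with $E|y_t|^2=1$. Until Section S.E, $y$ is one of these, and so $\|\mathcal Y\|\prec1$.

A *window* is a pair of intervals $(I,J)$ with $\delta Q\le|J|\le|I|-\delta Q$ and $|I|\le(\frac12-\delta)Q$. We decrease $\delta$ by constant factors when needed.

**Lemma S.1.** *Fix $K_0$. Let $\mathcal B_l$ be the set of unit vectors $b$ supported in $J$ with $|\hat b_x|\le K_0\sqrt Q\exp(-\langle x-l\rangle^{2/3})$ for all real $x$. Let $\varsigma_l=\min(1,\inf_{b\in\mathcal B_l}\|1_I\mathcal Yb\|)$. Then $P(\varsigma_l<e^{-u})\le Ce^{-cu^2}$ for $0\le u\le\log Q$.*

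*Proof.* We may take $u$ large. Put $N=|I|$ and $q=|J|$, so that $N\ge(1+2\delta)q$. Let $\beta=1$ for real noise and $\beta=2$ for complex noise. For real noise, replace $b$ by the larger of its real and imaginary parts. This does not increase $\|1_I\mathcal Yb\|$, and the new transform decays away from $\pm l$.

*Discretization.* Expand $b$ in the orthonormal basis $f_j(t)=q^{-1/2}e^{2\pi ijt/q}$ of $\mathbb C^J$. Let $\mathcal S$ contain the $j$ for which $jQ/q$ is within $u^{8/5}$ of $\pm l$ modulo $Q$. Thus $|\mathcal S|\le Cu^{8/5}$. Round the coefficients of $e^ub$ in $\mathcal S$ to Gaussian integers $z_j$, keeping conjugate symmetry if $\beta=1$, and let $z=\sum_{j\in\mathcal S}z_jf_j$.

The coefficients of $e^ub-z$ are bounded by numbers $\epsilon_j$ that do not depend on $b$ and have sum at most $Cu^{8/5}$. Each $\|\mathcal Yf_j\|$ is 1-Lipschitz in $y$, with mean at most one. So $\sum_j\epsilon_j\|\mathcal Yf_j\|\le u^3$ outside an event of probability $e^{-u^2/2}$. Outside that event, $\varsigma_l<e^{-u}$ implies that some such $z$ has $\|z\|\ge e^u/2$ and $\|1_I\mathcal Yz\|\le2u^3$.

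*One vector.* Let $P=1+|\hat z|^2/(Qu^6)$ and $\mathcal I=\int\log P$. The covariance matrix of $1_I\mathcal Yz$ is Toeplitz with symbol $|\hat z|^2/Q$. The Gaussian Laplace transform and the Szegő inequality $\det T_N(P)\ge e^{N\mathcal I}$ for Toeplitz determinants give
$$
\Pr(\|1_I\mathcal Yz\|\le2u^3)\le e^4e^{-\beta N\mathcal I/2}.
$$
Write $P=|F|^2$, with $F$ a polynomial of degree below $q$ and no zero in the closed unit disc. For $|\zeta|\ge1>r$ we have $|re^{i\omega}-\zeta|^2\ge r|e^{i\omega}-\zeta|^2$. With $r=e^{-A/q}$ and the Poisson kernel $\mathcal P_r$, it follows that
$$
\log P\le A+\mathcal P_r*\log P .
$$
We use this twice. First, $\max|\hat z|^2\ge q\|z\|^2/|\mathcal S|$ gives $\max\log P\ge u$. Taking $A=u/2$, for which $\mathcal P_r\le3q/A$, yields $q\mathcal I\ge u^2/12$. Second, $\sum_{j=1}^q\mathcal P_r(2\pi j/q-\omega)\le q\coth(A/2)$, so
$$
\sum_{j\in\mathcal S}\log(1+\delta|z_j|^2/u^6)\le A|\mathcal S|+q\,\mathcal I\coth(A/2).
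$$
Choose a constant $A$ with $(1+\delta/2)\coth(A/2)\le1+\delta$. Then
$$
N\mathcal I\ge\frac{\delta u^2}{12}-C|\mathcal S|+\Big(1+\frac\delta2\Big)\sum_{j\in\mathcal S}\log(1+\delta|z_j|^2/u^6).
$$

*Summation.* The sum over $z$ of $\prod_j(1+\delta|z_j|^2/u^6)^{-\beta(1+\delta/2)/2}$ factorizes. Each free complex coordinate has exponent $1+\delta/2$, and each free real coordinate has half that exponent. The sum is therefore at most $(Cu^6)^{|\mathcal S|}=e^{o(u^2)}$. A union bound completes the proof. ∎

**Lemma S.2.** *Simultaneously for all $a$ supported in $J$, $\|a\|\prec\|1_I\mathcal Ya\|$. For fixed $\eta\in(0,1)$, the following holds w.o.p. for all such $a$, all $e$, and all intervals $\Gamma$ of length at most $Q^{1-\eta}$:*
$$
\|1_\Gamma a\|+\|1_\Gamma\mathcal Ya\|\le C\|1_I\mathcal Ya\|,\qquad\|1_\Gamma\mathcal Y^*e\|\le C\|e\| .
$$

*Proof.* Sampling a Gevrey bump function gives, by Poisson summation, a probability vector $\phi$ on $[0,\delta Q/4]$ with $|\hat\phi_x|\le C\exp(-\langle x\rangle^{3/4})$. Let $b^l$ be the convolution of $a$ with $(\phi_je^{2\pi ijl/Q})_j$. It is supported in $J'=J+[0,\delta Q/4]$. Let $I'$ be $I$ without its first $[\delta Q/4]$ points. Orthogonality of characters and $Q\|\phi\|^2\le C$ give
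$$
\sum_l\|1_{I'}\mathcal Yb^l\|^2\le C\|1_I\mathcal Ya\|^2 .
$$
Define $\varsigma_l$ for the window $(I',J')$, and put $\varkappa_l=\min_k\varsigma_k^2\langle k-l\rangle$. Then $\varkappa_l\le\varkappa_k\langle k-l\rangle$, and $\varkappa_l\succ1$ by Lemma S.1.

Let $A_l=Q^{-1/2}\sup_x\langle x-l\rangle^{-2}|\hat a_x|$. Multiplication by a smooth cutoff equal to one on $J$ leaves $a$ unchanged, so $|\hat a_x|^2\le C\sum_k\langle x-k\rangle^{-10}|\hat a_k|^2$. Hence
$$
\sum_l\varkappa_lA_l^2\le C_0\Theta,\qquad\text{where}\quad\Theta=Q^{-1}\sum_k\varkappa_k|\hat a_k|^2 .
$$
Also $|\hat b^l_x|\le C_1A_l\sqrt Q\exp(-\langle x-l\rangle^{2/3})$. Neither $C_0$ nor $C_1$ depends on $K_0$. So either $\|b^l\|\le C_1A_l/K_0$, or $b^l/\|b^l\|\in\mathcal B_l$. In both cases
$$
Q^{-1}\varkappa_l|\hat a_l|^2\le\varkappa_l\|b^l\|^2\le\|1_{I'}\mathcal Yb^l\|^2+(C_1/K_0)^2\varkappa_lA_l^2 .
$$
Sum over $l$ and take $K_0$ large. This gives $\Theta\le C\|1_I\mathcal Ya\|^2$, and with it the first claim.

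The envelope defining $\mathcal B_l$ makes $y\mapsto(\varsigma_l)_l$ a $C$-Lipschitz map between Euclidean spaces. Consider the average of $\max(\varsigma_l,Q^{-\eta/20})^{-4}$ over $\lceil Q^\eta\rceil$ consecutive indices. It has Lipschitz constant $CQ^{-\eta/4}$, and bounded mean by Lemma S.1. By Gaussian concentration all such averages are at most $C$ w.o.p., and w.o.p. the truncation has no effect. The same argument applies to $|d_k|^4$. Since $\varkappa_l^{-2}\le\sum_k\varsigma_k^{-4}\langle k-l\rangle^{-2}$, these averages of $(1+|d_k|^2)/\varkappa_k$ are also at most $C$.

Split the circle into arcs of about $Q^\eta$ Fourier frequencies. If $b$ is supported in $\Gamma$, Sobolev's inequality on each arc and Bernstein's inequality give $\sum_{\rm arcs}\max|\hat b|^2\le CQ^{1-\eta}\|b\|^2$. Therefore
$$
Q^{-1}\sum_k(1+|d_k|^2)\varkappa_k^{-1}|\hat b_k|^2\le C\|b\|^2 .
$$
By the Cauchy–Schwarz inequality, $|\langle b,a\rangle|+|\langle b,\mathcal Ya\rangle|\le C\|b\|\Theta^{1/2}$. Also $\|\mathcal Yb\|\le C\|b\|$. The remaining claims follow by duality. ∎

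### S.B. The fitted filter under complex noise

Consider pairs $(e,a)$ of vectors on two copies of $\mathbb Z_Q$, whose sites we call *times* and *lags*. With $\rho=Q^{-10}$, define
$$
\mathcal A(e,a)=(e-\mathcal Ya,\ \mathcal Y^*e+\rho a).
$$
This operator commutes with the lag operator $L$, acting on both components.

Let $\Lambda$ consist of the times in $I$ and the lags in $J$, and let $\Pi$ be the projection on $\Lambda$. Let $R$ be the inverse of $\Pi\mathcal A\Pi$ on $\Lambda$, extended by zero. With $X=1_I\mathcal Y1_J$ and $G=X^*X+\rho$,
$$
R=\begin{pmatrix}1-XG^{-1}X^*&XG^{-1}\\-G^{-1}X^*&G^{-1}\end{pmatrix}.
$$
We always have $\|R\|\le\rho^{-1}$, so $R$ is smooth in $y$ with polynomially bounded derivatives. Lemma S.2 gives $\|R\|\prec1$.

Let $x\notin\Lambda$ be one of the four sites adjacent to $\Lambda$, with unit vector $\delta_x$. Its *corrector* is $\xi=(1-R\mathcal A)\delta_x$. Thus
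$$
\xi=\delta_x+\beta,\qquad\mathcal A\xi=s\delta_x+\zeta,
$$
where $\beta$ is supported in $\Lambda$ and $\zeta$ vanishes on $\Lambda\cup\{x\}$. The vector $\xi/s$ is column $x$ of the inverse for $\Lambda\cup\{x\}$, and so $s>0$.

If $J=[1,q]$ and $x$ is lag $0$, then in $\xi=(e,a)$ the vector $a$ is the fitted filter and $\sqrt Qe$ is the residual. The number $S=Qs$ is $S_{I,q}$ with the ridge penalty $Q\rho\|a\|^2$. The penalty changes it by $O_\prec(Q^{-9})$ whenever $\|R\|\prec1$ for the lags $[0,q]$, and we work with $S$ from now on. By Parseval's identity and the envelope theorem,
$$
S=\sum_k(|\hat e_k|^2+\rho|\hat a_k|^2),\qquad\dot S=2\,\mathrm{Re}\sum_k\overline{\hat e_k}\,\hat a_k\,\dot d_k, \tag{S.2}
$$
where a dot denotes a directional derivative in $y$.

Call a vector $\chi$ *flat* if $\max_k|\hat\chi_k|\prec1$. Call it *diffuse* if $\langle u,\chi\rangle\prec Q^{-1/2}\|u\|$ for each deterministic $u$.

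**Lemma S.3.** *For complex noise, $\xi$ is flat, $\beta$ and $\zeta$ are diffuse, and $s-Es\prec Q^{-1/2}$. Moreover, $ER$ is diagonal.*

*Proof. Concentration.* The law of $y$ is invariant under
$$
y_t\mapsto e^{i\alpha}e^{2\pi ikt/Q}y_t . \tag{S.3}
$$
These maps conjugate $\mathcal A$ and $R$ by diagonal unitary matrices whose entries separate the sites. Hence $ER$ is diagonal, and $E\beta=E\zeta=0$.

Put $\mathcal M=\max_k|\hat\xi_k|$. In a direction $v$ we have $\dot\xi=-R\dot{\mathcal A}\xi$ and $\|\dot{\mathcal A}\xi\|\le Q^{-1/2}\|v\|\mathcal M$. So if $\mathcal M\prec\mathcal M_0$ with $\mathcal M_0$ deterministic, (S.1) gives, for unit $u$,
$$
|\langle u,\beta\rangle|+|\langle u,\zeta\rangle|+|s-Es|\prec Q^{-1/2}\mathcal M_0 . \tag{S.4}
$$
It remains to prove $\mathcal M\prec1$. Initially $\mathcal M\prec\sqrt Q$.

*Hole filling.* Fix a small $\eta>0$, and let $m_0$ be the largest power of two below $Q^{1-\eta}$. Fix $k$ and put $V=e^{2\pi ik/Q}L$. Define
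$$
\phi_m=m^{-1}\sum_{j=0}^{m-1}V^j,\qquad\phi_m'=\tfrac12(1-V^m)\phi_m ,
$$
so that $\phi_{2m}=\frac12(1+V^m)\phi_m$. For $\chi=(e,a)$ let $\mathcal E(\chi)=\mathrm{Re}\langle\chi,\mathcal A\chi\rangle=\|e\|^2+\rho\|a\|^2$. The parallelogram law gives
$$
\mathcal E(\phi_{2m}\xi)+\mathcal E(\phi'_m\xi)=\mathcal E(\phi_m\xi). \tag{S.5}
$$
Let $m\le m_0$, and let $\chi=(e,a)$ be $\phi_m\xi$ or $\phi_m'\xi$. Then $a$ is supported within $2m_0+1$ of $J$, and $e=\mathcal Ya$ on $I$ except within $2m_0$ of its ends. Lemma S.2 for this slightly altered window gives, w.o.p. and for every interval $\Gamma$ of length at most $m_0$,
$$
\|1_\Gamma\chi\|+\|1_\Gamma\mathcal A\chi\|\le C\mathcal E(\chi)^{1/2},\qquad\|\chi\|\prec\mathcal E(\chi)^{1/2}. \tag{S.6}
$$

Let $[t_0,t_1]$ be either interval of $\Lambda\cup\{x\}$. On that component, $\phi_m\xi$ is supported in $[t_0,t_1+m)$, while $\mathcal A\phi_m\xi=\phi_m\mathcal A\xi$ vanishes on $[t_0+m,t_1)$. The two can overlap only on $[t_0,t_0+m)$ and $[t_1,t_1+m)$. Call the union of these four intervals $\Gamma_m$.

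On the first interval, $\phi_m\xi=2\phi_m'\xi$. On the second, $|(\phi_m\xi)_t|=2|(\phi_m'\xi)_{t+m}|$. Two applications of (S.6) now give
$$
\mathcal E(\phi_m\xi)^{1/2}\le C\|1_{\Gamma_m}\phi_m\xi\|\le C'\mathcal E(\phi_m'\xi)^{1/2}. \tag{S.7}
$$
With (S.5), this yields $\mathcal E(\phi_{2m}\xi)\le2^{-2\theta}\mathcal E(\phi_m\xi)$ for a constant $\theta>0$.

*Iteration.* By (S.4), each entry of $\phi_m\xi$ is $O_\prec\{m^{-1}+(mQ)^{-1/2}\mathcal M_0\}$. The filters $\phi_m$ leave the $k$th Fourier coefficient unchanged. For a power of two $m\asymp Q^{1-2\eta}$, (S.6) and the first inequality in (S.7) give
$$
|\hat\xi_k|\le\sqrt Q\,\|\phi_{m_0}\xi\|\prec\sqrt Q\,(m/m_0)^\theta\,(m^{-1/2}+Q^{-1/2}\mathcal M_0).
$$
Thus $\mathcal M\prec\mathcal M_0$ implies $\mathcal M\prec Q^\eta+Q^{-\theta\eta}\mathcal M_0$. Finitely many repetitions give $\mathcal M\prec Q^\eta$, and $\eta$ is arbitrary. ∎

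### S.C. Gluing frequency bands

Real noise lacks the symmetry (S.3). We get around this by assembling a corrector from separate frequency bands.

**Lemma S.4.** *Let $P_1,\dots,P_\nu$, with $\nu$ fixed, project on disjoint arcs that cover all but at most two Fourier frequencies. Let $\beta^i$ be supported in $\Lambda$, let $\zeta^i$ vanish on $\Lambda$, and let both be diffuse. Suppose that $s^i\prec1$, that $s^i-s^1\prec Q^{-1/2}$, and that*
$$
\|P_i\{\mathcal A(\delta_x+\beta^i)-s^i\delta_x-\zeta^i\}\|\prec Q^{-1/2}.
$$
*Then $\xi^\circ=\sum_iP_i(\delta_x+\beta^i)$ satisfies $\|\xi-\xi^\circ\|\prec Q^{-1/2}$.*

*Proof.* The kernel of $P_i$ is $O(1/\langle t-t'\rangle)$, so $\|\Pi P_i-P_i\Pi\|_F^2\le C\log Q$. Applying diffuseness to the rows of this commutator gives
$$
\|(1-\Pi)P_i\beta^i\|+\|\Pi P_i\zeta^i\|\prec Q^{-1/2}.
$$
Also $\|\delta_x-\sum_iP_i\delta_x\|\le CQ^{-1/2}$. Hence $(1-\Pi)\xi^\circ-\delta_x$ and $\Pi\mathcal A\xi^\circ$ both have norm $O_\prec(Q^{-1/2})$. Finally,
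$$
\xi^\circ=(1-R\mathcal A)(1-\Pi)\xi^\circ+R\Pi\mathcal A\xi^\circ. \qquad∎
$$

We use two couplings with a complex noise $y^+$.

* Let $y^1$ be a real noise with the same $d_k$ for $0<k<Q/2$, and $y^2$ one with the same $d_k$ for $-Q/2<k<0$. Their coefficients at $0$ and $Q/2$ are drawn afresh. Then $y^1$ and $y^2$ are independent.
* If $Q=\nu Q'$, cut the coefficients $d_k$ into $\nu$ consecutive blocks. These define independent complex noises on $\mathbb Z_{Q'}$. Let $S^{(i)}$ be the sum of squares of the $i$th, with times $\{t:\nu t\in I\}$ and $[q/\nu]$ lags.

Let $|||B|||$ be the maximum of $\langle k-l\rangle|\hat B_{kl}|$ over the entries of a matrix $B$ in the orthonormal Fourier basis.

**Lemma S.5.** *(i) For real noise, $\xi$ is flat and $\beta$ is diffuse.*

*(ii) Let $\Delta$ be $S(y^1)+S(y^2)-2S(y^+)$ or $S(y^+)-\sum_iS^{(i)}$. Then $\Delta\prec\sqrt Q$ and $\Delta-E\Delta\prec1$.*

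*(iii) For real or complex noise, $|||R|||\prec1$.*

*Proof.* The noise $y^1$ agrees with $y^+$ at positive frequencies and with $\overline{y^+}$ at negative frequencies. Apply Lemma S.4 with the correctors of these two complex noises. Lemma S.3 supplies the hypotheses, and (i) follows. The same argument applies to $y^2$.

For the second coupling, take the corrector at lag $0$ of each smaller problem. Move its entry at site $j$ to site $\nu j$, and fill the other sites with zeros. This extends its transform periodically. So the equation required in Lemma S.4 holds on the corresponding arc, up to the negligible difference between the two ridge parameters. The $s^i$ have a common mean, and Lemma S.3 gives the other hypotheses.

In both couplings, the transforms of the correctors at matching frequencies are thus $O_\prec(1)$, and their squared differences have sum $O_\prec(1)$. By (S.2), $\Delta\prec\sqrt Q$, and the gradient of $\Delta$ in the underlying Gaussian coefficients has norm $O_\prec(1)$. Now (S.1) gives (ii).

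For (iii), put $\mathcal C=L\Pi-\Pi L$. Since $(1-R\mathcal A)\Pi=\Pi(1-\mathcal AR)=0$,
$$
LR-RL=(1-R\mathcal A)\mathcal CR+R\mathcal C(1-\mathcal AR).
$$
The matrix $\mathcal C$ has four nonzero entries, each linking an endpoint of $\Lambda$ to its outer neighbour. Taking the adjoint of $\mathcal A$ or $R$ only changes the signs of the off-diagonal blocks. An endpoint column of $R$ is an $O_\prec(1)$ multiple of a corrector. So the right side is a sum of four outer products of flat vectors. Its Fourier entries are $O_\prec(1/Q)$, which bounds $\hat R_{kl}$ for $k\ne l$. For $k=l$ use $\|R\|\prec1$. ∎

### S.D. Moments in the Gaussian experiment

From now on $J=[0,q]$, so that $S=Q/R_{00}$. Here $R_{ij}$ denotes an entry between lags. Note that $1/R_{jj}\le G_{jj}\prec1$.

We first record the derivative bounds that follow from $|||R|||\prec1$. We have $|||BB'|||\le C\log Q\,|||B|||\,|||B'|||$. The norm of $B$ is at most $C\log Q\,|||B|||$, both for $\|\chi\|$ and for $\max_k|\hat\chi_k|$. A derivative $\partial$ in one real coordinate of $y$ satisfies $\partial R=-Q^{-1/2}RMR$, where $M$ is a bounded Fourier multiplier.

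Let $f=\langle u,RM_1R\cdots M_kRu'\rangle$, with $k\ge0$ fixed. Apply $\|\dot{\mathcal A}\chi\|\le Q^{-1/2}\|v\|\max_k|\hat\chi_k|$ on one side of a first derivative, and on both sides of a second derivative. This gives
$$
\|\nabla f\|\prec Q^{-1/2}\|u\|\|u'\|_1,\qquad\|\nabla^2f\|\prec Q^{-1}\|u\|_1\|u'\|_1 , \tag{S.8}
$$
and $u,u'$ may be exchanged. Since $\sqrt Q\,\partial f$ is a sum of terms of the same form, the first bound also holds for $\|\nabla^jf\|_F$, for each $j\ge1$. By the chain rule, for $j\ge0$,
$$
\partial^jS\prec Q^{1-j/2},\qquad\|\nabla\partial^jS\|\prec Q^{(1-j)/2},\qquad\|\nabla^2S\|\prec1,\qquad\|\nabla^3S\|_F\prec\sqrt Q . \tag{S.9}
$$

**Lemma S.6.** *For real noise, let $h=\frac12E\nabla^2S$, whose diagonal is $g_t=\frac12\mathrm{cov}(S,y_t^2)$. Then $\|h-\mathrm{diag}(g)\|_F\prec1$ and $\sum_t(g_{t+1}-g_t)^2\prec1$.*

*Proof.* The degree two part of the Hermite expansion of $S(y^1)$ is the centered quadratic form with matrix $h$. Since $S$ is invariant under (S.3), that of $S(y^+)$ is $\sum_tD_t(|y_t^+|^2-1)$ for a real diagonal matrix $D$. By (S.9), $\|h\|+\|D\|\prec1$.

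Take degree two parts in Lemma S.5(ii), and compare the coefficients of $\bar d_kd_l$ and $d_kd_l$. With $P_1$ and $P_2$ projecting on positive and negative frequencies,
$$
\|P_1(h-D)P_1\|_F+\|P_2hP_1\|_F+\|P_2DP_1\|_F\prec1 .
$$
Complex conjugation exchanges $P_1$ and $P_2$, and the two remaining frequencies contribute $O_\prec(1)$. So $\|h-D\|_F\prec1$ and $\|P_1D-DP_1\|_F\prec1$. The entries of $P_1$ next to the diagonal are bounded away from zero in modulus. Hence $\sum_t(D_{t+1}-D_t)^2\prec1$, and both claims follow. ∎

Let $\mathsf v(f)$ be the variance of the part of the Hermite expansion of $f$ of degree at least three. If $\pi_j$ is the variance of the degree $j$ part, then $E\|\nabla^kf\|_F^2=\sum_jj(j-1)\cdots(j-k+1)\pi_j$ in standardized coordinates. Hölder's inequality gives
$$
E\|\nabla^kf\|_F^2\le C\,\mathrm{var}f+C(\mathrm{var}f)^{1/(k+1)}\big(E\|\nabla^{k+1}f\|_F^2\big)^{k/(k+1)}. \tag{S.10}
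$$

**Lemma S.7.** *For complex noise, $E(S_{I,q-1}-S_{I,q})\succ1$. Under the hypotheses of Proposition A.1(b), also $\mathsf v(T)\succ Q$.*

*Proof.* We show that the earliest and latest observations interact in $S$. Take $I=[1,N]$. Fix a small $\eta>0$, and put $m=Q^{1-\eta}$, $r=1-1/m$ and $\tau=\sqrt{m/Q}$. Define vectors on $I$ and $J$ by
$$
u_1(t)=r^{t-1},\qquad u_N(t)=r^{N-t},\qquad u_0(j)=r^j,\qquad u_q(j)=r^{q-j}.
$$
Let $o$ be the unit vector at lag $0$, and write $R[u,u']=\langle u,Ru'\rangle$. As $ER$ is diagonal, (S.1) and (S.8) give
$$
R[o,u_0]-R_{00},\ R[o,u_q],\ R[u_1,o],\ R[u_N,o]\prec\tau,\qquad R[u_N,u_q],\ R[u_1,u_0]\prec m\tau .
$$
Put $B_1=R[u_N,u_q]/(m\tau)$ and $B_2=R[u_1,o]/\tau$. Then $\|\nabla^jB_i\|_F\prec1$ for $j\ge0$, and $\|\nabla^2B_i\|\prec\tau$.

*Step 1: $E|B_1B_2|^2\succ1$.* Let $\chi$ be the time component of $R^*u$, and $\chi'$ the lag component of $Ru'$. The holomorphic derivatives satisfy
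$$
\sum_t|\partial R[u,u']/\partial y_t|^2=Q^{-1}\int|\hat\chi\hat\chi'|^2 .
$$
Form a polynomial from the entries of $\chi$, read from either end of $I$ and conjugated if read backwards. Do the same for $\chi'$ on $J$, and let $F$ be the product. Then
$$
\int|\hat\chi\hat\chi'|^2=\int|F|^2\ge|F(r)|^2/m . \tag{S.11}
$$
For $B_1$ we can arrange that $|F(r)|=R[u_N,u_N]R[u_q,u_q]$. For $B_2$ we can arrange that $|F(r)|=R[u_1,u_1]\,|R[u_0,o]|$.

Now $R[u_q,u_q]\ge\|u_q\|^2/\|G\|\succ m$, and $|R[u_0,o]|\succ1$. Also $R[u_N,u_N]\ge\min_a\|u_N-Xa\|^2\succ m$. Indeed, $u_N$ is negligible off the last $m\log^2Q$ times, so Lemma S.2 gives $\|Xa\|\prec\|a\|\prec\|u_N-Xa\|+Q^{-1}$. The same holds for $u_1$. Therefore $\|\nabla B_1\|\succ1$ and $\|\nabla B_2\|\succ1$.

The Hessian of $B_1B_2$ is $\nabla B_1\otimes\nabla B_2+\nabla B_2\otimes\nabla B_1$, up to $O_\prec(\tau)$ in operator norm. Its norm is thus $\succ1$. Since $\|\nabla^3(B_1B_2)\|_F\prec1$, (S.10) proves the claim.

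*Step 2: the bound on $\mathsf v(T)$.* For $1-q\le t\le N$ let $v_1(t)=r^{t-1+q}$ and $v_2(t)=r^{N-t}$. Put $\mathcal D_i=\sum_tv_i(t)\,\partial/\partial\bar y_t$. These directions give rank one perturbations:
$$
\mathcal D_1(\Pi\mathcal A\Pi)=Q^{-1/2}u_qu_1^*,\qquad\mathcal D_2(\Pi\mathcal A\Pi)=Q^{-1/2}u_0u_N^* .
$$
Differentiating $S=Q/R_{00}$, we obtain
$$
\begin{aligned}
\mathcal D_1\mathcal D_2S={}&-R_{00}^{-2}\big\{R[o,u_0]R[u_N,u_q]R[u_1,o]+R[o,u_q]R[u_1,u_0]R[u_N,o]\big\}\\
&+2R_{00}^{-3}R[o,u_q]R[u_1,o]R[o,u_0]R[u_N,o]\\
={}&-m\tau^2\{R_{00}^{-1}B_1B_2+O_\prec(\tau)\}.
\end{aligned}
$$
Take $S$ to be term $0$ of $T$. For each other term, one of $v_1,v_2$ is smaller than any power of $Q$ on all the observations involved. So $E|\mathcal D_1\mathcal D_2T|^2\succ m^2\tau^4$.

By (S.3), the derivatives $\partial^2T/\partial\bar y_t\partial\bar y_{t'}$ are orthogonal in $L^2$ for different values of $t+t'$ modulo $Q$. The Cauchy–Schwarz inequality for each value gives
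$$
\sum_{t,t'}E|\partial^2T/\partial\bar y_t\partial\bar y_{t'}|^2\ge m^{-1}E|\mathcal D_1\mathcal D_2T|^2\succ Q^{1-3\eta}.
$$
The part of $T$ of degree at most two is a linear combination of $1$ and the $|y_t|^2$, and does not affect these derivatives. Apply (S.10), with $k=2$, to the rest of $T$. By (S.9), $\mathsf v(T)\succ Q^{1-9\eta}$, and $\eta$ is arbitrary.

*Step 3: the last lag.* Block inversion gives
$$
S_{I,q-1}-S_{I,q}=S_{I,q-1}\,|R_{0q}|^2/(R_{00}R_{qq}). \tag{S.12}
$$
Form $F$ as in Step 1 for the entry $R_{0q}$, reading from time $1$ and from lag $q$. Then $|F(r)|=\tau|B_2|\{R_{qq}+O_\prec(\tau)\}$. Up to a phase, the maps (S.3) rotate the argument of $F$. So $E\int|F|^2\ge E|F(r)|^2$, which is $\succ\tau^2$ by Step 1.

Hence $E\|\nabla R_{0q}\|^2\succ\tau^2/Q$. Since $\|\nabla^2R_{0q}\|_F^2\prec1/Q$, (S.10) gives $E|R_{0q}|^2\succ\tau^4/Q$. Use (S.12) and $S_{I,q-1}\succ Q$, and let $\eta$ be arbitrarily small. ∎

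**Proof of Proposition A.1(a), (b) and (e).** We remove the factors $Q^{\pm\eta}$ by repeated halving. For complex noise, consider the three numbers
$$
ET/Q,\qquad(\mathrm{var}\,T/Q)^{1/2},\qquad(\mathsf v(T)/Q)^{1/2}.
$$
Apply Lemma S.5(ii) with $\nu=2$. The two smaller problems are independent copies. Their Hermite expansions keep their degrees when written in terms of $y^+$. So halving $Q$ and all the windows changes each of the three numbers by $O(Q^{-1/4})$.

Repeat until the cycle has a large fixed length $Q_0$. The total change is $O(Q_0^{-1/4})$. The endpoints of the windows are rescaled up to an additive constant, so the hypotheses persist with a smaller $\delta$.

At length $Q_0$, the variance is bounded by a constant. Under the hypotheses of (b), Lemma S.7 makes the third number at least $Q_0^{-1/10}$. For $T=S_{I,q}-S_{I,q'}$ with $q'\ge q+\delta n$, it does the same for the first number. These bounds exceed the total change when $Q_0$ is large.

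The first coupling in Lemma S.5(ii) transfers all three conclusions to real noise. There $\mathrm{var}\,T-2\sum g_t^2\ge\mathsf v(T)$. Adding $\sum y_t^2$ leaves $\mathsf v(T)$ unchanged. The second part of (e) is the bound $\Delta\prec\sqrt Q$ for both couplings, with $Q=4\nu N$. ∎

**Proof of Proposition A.1(f).** Gaussian integration by parts gives $g_t=\frac12E(y_t\partial_tS)$. By the envelope theorem and the normal equations,
$$
\tfrac12\sum_tt\,y_t\partial_tS=\sqrt Q\sum_{t\in I}e_t\sum_j(t-j)a_jy_{t-j}=Q\sum_{t\in I}te_t^2+Q\rho\sum_jja_j^2 .
$$
The last term is negligible.

The hat matrices $XG^{-1}X^*$ for the lag sets $[0,q]$ and $[1,q]$ differ by $ee^*/s$. Reversing the rows and columns of a Gaussian Toeplitz matrix preserves its law. So each hat matrix has an expected diagonal that is symmetric about $\bar t$. Hence $E\{s^{-1}\sum_t(t-\bar t)e_t^2\}=0$. Since $s-Es\prec Q^{-1/2}$ by (S.1) and (S.9), we get $QE\sum_t(t-\bar t)e_t^2\prec Q^{3/2}$, which proves (f). ∎

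### S.E. Dependent innovations

Let $\ell=\lceil\log^2n\rceil$ and $x_t=E(\varepsilon_t\mid U_t,\dots,U_{t-\ell})$. This sequence is $\ell$-dependent with bounded moments. W.o.p. it differs from $\varepsilon$ by $O(Q^{-D})$ for every $D$, so it may replace $\varepsilon$ in all our smooth functions.

For an independent real noise $z$, put $x^\vartheta=\sqrt\vartheta\,x+\sqrt{1-\vartheta}\,z$. Let $A_t=[t-4\ell,t+4\ell]$ and $|x|_t=\sum_{t'\in A_t}|x_{t'}|$. A *modification at $t$* is a point obtained from $x^\vartheta$ by multiplying the $x_{t'}$ with $t'\in A_t$ by a common factor in $[0,1]$.

**Lemma S.8.** *Let $F$ be smooth, with derivatives bounded by polynomials in $Q$ and the argument. For $K\in\{1,3\}$,*
$$
\frac d{d\vartheta}EF(x^\vartheta)=\sum_{k=3}^{K+1}\frac{\vartheta^{k/2-1}}{2(k-1)!}\sum_{t_1,\dots,t_k}\mathrm{cum}(x_{t_1},\dots,x_{t_k})\,E\partial_{t_1\cdots t_k}F(x^\vartheta)+\mathrm{Rem},
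$$
$$
|\mathrm{Rem}|\le\ell^C\sum_tE\big\{(1+|x|_t)^{K+2}\sup|\partial^{K+2}F|\big\}+O(Q^{-D}).
$$
*The supremum is over modifications at $t$ and over derivatives in the coordinates of $A_t$.*

*Proof.* Fix $t$ and consider the linear functional
$$
\mathcal L(f)=E\{x_tf(x)\}-\sum_{k=1}^K\frac1{k!}\sum_{t_1,\dots,t_k}\mathrm{cum}(x_t,x_{t_1},\dots,x_{t_k})\,E\partial_{t_1\cdots t_k}f(x).
$$
Only indices in $A_t$ contribute. By the moment–cumulant formula, $\mathcal L$ vanishes on polynomials of degree at most $K$.

Expand $f$ to order $K$ about zero in the coordinates of $A_t$. Each term is a monomial of degree at most $K$ times a function of the other coordinates. One of the four sets $\{i\ell<|t'-t|\le(i+1)\ell\}$, $0\le i\le3$, contains no variable of the monomial. The term is therefore $f_1f_2$, where $f_1$ is a monomial in the variables inside this gap and $f_2$ depends on those outside it. The two groups are independent, so $\mathcal L(f_1f_2)=\mathcal L(f_1)Ef_2=0$. Only the Taylor remainder contributes to $\mathcal L(f)$.

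Gaussian integration by parts gives
$$
\frac d{d\vartheta}EF(x^\vartheta)=\frac1{2\sqrt\vartheta}\sum_tE(x_t\partial_tF)-\frac12\sum_tE\partial_t^2F .
$$
Apply the expansion to $f=\partial_tF(x^\vartheta)$, conditionally on $z$. The covariance terms cancel the second sum up to $O(Q^{-D})$. The Taylor remainder and its derivatives give the stated bound. ∎

**Lemma S.9.** *The following hold uniformly in $\vartheta\in[0,1]$.*

*(i) $|||R|||\prec1$ at $x^\vartheta$ and at all its modifications. Hence (S.8) and (S.9) hold there.*

*(ii) $Y(x^\vartheta)-E_0Y\prec1$ if $Y$ is $Q^{(j-1)/2}\partial^jS$ with $j\le3$, or $\langle v,\nabla S\rangle$ for a deterministic unit vector $v$, or $\sqrt QR_{0q}$.*

*Proof.* (i) Fix an integer $r\ge100$. Let $\Phi=1+\sum|\langle k-l\rangle\hat R_{kl}|^{2r}$, summed over all $4Q^2$ entries, and let $\mathcal N=\Phi^{1/2r}$. The product bound for $|||\cdot|||$ and Hölder's inequality give $|\partial^j\Phi|\le C\Phi\,(Q^{-1/2+2/r}\mathcal N)^j$ for $j\le3$.

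Put $F=\Phi/(1+Q^{-r/5}\Phi)$. Since $\mathcal N^j/(1+Q^{-r/5}\Phi)\le Q^{j/10}$, the chain rule gives
$$
|\partial^jF|\le CQ^{-0.38j}F\quad\text{everywhere},\qquad 1\le j\le3 .
$$
W.o.p. $|x|_t\le Q^{1/100}$, and then a modification at most doubles $F$. Lemma S.8 with $K=1$ gives $|dEF/d\vartheta|\le EF+1$. At $\vartheta=0$, Lemma S.5(iii) gives $EF\le Q^3$. So $EF\le CQ^3$ for all $\vartheta$. Markov's inequality proves (i), as $r$ is arbitrary.

(ii) By (i), each $Y$ satisfies $\|\nabla Y\|\prec1$, $\partial^2Y\prec Q^{-1/2}$ and $\partial^3Y\prec Q^{-1}$. A modification changes $Y$ by $O_\prec(1)$ and $\partial_tY$ by $O_\prec(Q^{-1/2})$. Moreover,
$$
\sum_t\big(|\partial_tY|^3+Q^{-1/2}|\partial_tY|+Q^{-1}\big)\prec1 .
$$
Apply Lemma S.8 with $K=1$ to $F=(Y-E_0Y)^{2r}$. It gives $|dEF/d\vartheta|\prec1+(EF)^{1-1/2r}$. At $\vartheta=0$, $EF\prec1$ by (S.1). Thus $EF\prec1$ for every $\vartheta$ and $r$. ∎

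**Proof of Proposition A.1(c).** Let $F=\exp\{iu(T-E_0T)/\sqrt n\}$ and $\psi(\vartheta)=EF(x^\vartheta)$.

Theorem 2.2 of Chatterjee (2009) states that a $C^2$ function $T$ of a standard normal vector, with finite fourth moment, is within total variation distance
$$
2\sqrt5\,(E\|\nabla T\|^4)^{1/4}(E\|\nabla^2T\|^4)^{1/4}/\mathrm{var}\,T
$$
of the normal law with the same mean and variance. By (S.9), $\psi(0)=\exp(-u^2\mathrm{var}_0T/2n)+o(1)$ when $\mathrm{var}_0T\ge n^{3/4}$. Otherwise this relation is trivial.

Since $T$ is even, its odd derivatives have mean zero in the reference experiment. With $h=\frac12E_0\nabla^2T$, Lemma S.9 gives, at $x^\vartheta$,
$$
\partial_tT\prec1,\qquad\partial_{tt'}T=2h_{tt'}+O_\prec(n^{-1/2}),\qquad\partial^3T\prec n^{-1},\qquad\langle v,\nabla T\rangle\prec\|v\| .
$$
The first of these, and (S.9), also hold at modifications. An added sum of squares satisfies the same bounds, by Rosenthal's inequality for $\ell$-dependent sums, and it satisfies Lemma S.6.

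Apply Lemma S.8 with $K=3$. The cumulants are bounded, and only $O_\prec(n)$ of them are nonzero.

* Every term of $\partial^5F$ is $O_\prec(n^{-3/2})$. So the remainder is $O_\prec(n^{-1/2})$.
* In $\partial^3F$, every term is $O_\prec(n^{-3/2})$ except those of the form $n^{-1}F\,\partial_{t_1}T\,\partial_{t_2t_3}T$. Replace the second derivative by $2h_{t_2t_3}$, and sum against the third cumulants. The result is $n^{-1}F\langle v,\nabla T\rangle$ for a deterministic $v$ with $\|v\|\prec\sqrt n$. The whole contribution is $O_\prec(n^{-1/2})$.
* In $\partial^4F$, every term is $O_\prec(n^{-3/2})$ except the three products of two second derivatives.

Therefore, uniformly in $\vartheta$,
$$
\psi'(\vartheta)=-\frac{\vartheta u^2}n\,\psi(\vartheta)\sum_{t_1,\dots,t_4}\mathrm{cum}(x_{t_1},\dots,x_{t_4})\,h_{t_1t_2}h_{t_3t_4}+o(1).
$$
Viewed as a matrix indexed by pairs, the fourth cumulants have operator norm $O_\prec(1)$. By (a), $\|h\|_F^2\le Cn$. Lemma S.6 then shows that the sum equals
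$$
\sum_tg_t^2\,\sum_j\mathrm{cum}(x_0,x_0,x_j,x_j)+O_\prec(\sqrt n)=(\mathcal K-2)\sum_tg_t^2+o(n).
$$
Solving the differential equation gives (c). ∎

**Proof of Proposition A.1(d).** Lemma S.5(i) gives $E_0R_{0q}\prec Q^{-1/2}$. By Lemma S.9(ii), $R_{0q}\prec Q^{-1/2}$ at $\varepsilon$ as well. So (S.12) yields
$$
S_{I,q-\ell}(\varepsilon)-S_{I,q+\ell}(\varepsilon)\prec1 . \tag{S.13}
$$
Next, simultaneously for all $a$ supported in $[0,q+\ell]$ and all constants $\alpha$,
$$
\sqrt n\,(\|a\|+|\alpha|)\prec\|1_I(a*\varepsilon-\alpha)\| . \tag{S.14}
$$
To see this, apply $1-L^m$ with $m=[\delta n/4]$, which removes $\alpha$. Lemma S.9(i), for the times $I\cap(I+m)$ and the lags $[0,q+\ell+m]$, bounds $\sqrt n\|(1-L^m)a\|$ by the right side. Telescoping gives $\|a\|\le C\|(1-L^m)a\|$. Rosenthal's inequality gives $\|\mathcal Y\|\prec1$ at $\varepsilon$, and the bound on $\alpha$ follows.

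Let $b^\ell$ and $\tilde b^\ell$ be the series $b(z)$ and $1/b(z)$ truncated at degree $\ell$. W.o.p., $b^\ell*y-\varepsilon$ and $\tilde b^\ell*\varepsilon-y$ are uniformly smaller than any power of $n$. Convolving the fitted filter of order $q-\ell$ for $\varepsilon$ with $b^\ell$ gives
$$
\mathsf R_{I,q}(y)\le S_{I,q-\ell}(\varepsilon)+o_p(1).
$$
Conversely, a filter $a$ of order $q$ for $y$ gives the filter $a*\tilde b^\ell$ of order $q+\ell$ for $\varepsilon$, and $\|a\|\le C\|a*\tilde b^\ell\|$. By (S.14), the relative truncation error is negligible uniformly in $a$. Hence $\mathsf R_{I,q}(y)\ge\mathsf R_{I,q+\ell}(\varepsilon)-o_p(1)$.

Finally, the intercept lowers $S_{I,q+\ell}(\varepsilon)$ by the squared sum of the residuals, divided by the squared distance from the constant vector to the span of the lags. The numerator is $O_\prec(n)$, because the corrector is flat by Lemma S.9(i). The denominator is $\succ n$ by (S.14). With (S.13), this gives $\mathsf R_{I,q}(y)=S_{I,q}(\varepsilon)+O_p(n^\eta)$ for every $\eta>0$. ∎
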